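\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\T}[1]{\textup{#1}}
\newcommand{\DTE}{\ensuremath{\mathrm{D}_{\mathrm{TE}}}}
\newcommand{\DTP}{\ensuremath{\mathrm{D}_{\mathrm{TP}}}}
\newcommand{\arc}[1]{\xrightarrow{#1}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{Which Electoral Control Types Collapse Under Scoring Rules?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
Among the 322 compatible pairs of the 44 standard electoral control types, seven are equal as sets (``collapse'') under every election system. Carleton et al.\ showed that plurality has no further collapse and that veto has exactly one.

We determine the collapses of every \emph{proper} scoring rule, that is, every scoring rule whose vector is nonconstant whenever there are at least two candidates. Exactly two proper rules have an eighth collapse, and none has a ninth. The two are veto and the rule obtained from veto by using plurality on three candidates. If a proper rule differs from veto for infinitely many numbers of candidates, then it has no containment between control types beyond those that hold for all election systems. This covers Borda and every other proper pure scoring rule except veto.

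We also treat pure rules under which small elections are always tied. For each $k\ge2$, $k$-approval and $k$-veto have exactly eight collapses, and their eighth is not veto's. For every nontrivial pure scoring rule we decide, for at least 320 of the 322 pairs, whether the pair collapses.
\end{abstract}

\section{Introduction}

Scoring rules are among the most widely used ways of aggregating preferences. Each voter ranks the candidates, each position is worth some number of points, and the highest total wins. Electoral control~\cite{BTT,HHR} asks whether an organizer can get a desired outcome by adding, deleting, or partitioning voters or candidates. There are 44 standard control types, and some are secretly the same problem: Hemaspaandra, Hemaspaandra, and Menton~\cite{HHM} found seven pairs that have the same ``yes'' instances under every election system. Such a pair is said to collapse.

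Carleton et al.~\cite{CCH} proved that no other pair collapses for all systems. They also found all collapses and containments for plurality, veto, and approval voting, and asked for the same to be done for other systems. Chavrimootoo et al.~\cite{CCF} have since treated seven more systems, none of them a positional scoring rule, and have given axiomatic conditions that settle many pairs. They leave open the search for necessary and sufficient conditions for collapses among the partition types, which account for 276 of the 322 compatible pairs.

Consider a sports federation that has had its points table analyzed in this way and then changes the reward for second place. Many of the examples that separated control types relied on exact ties, and the change destroys them. Must the analysis start over? Could some unusual table produce a collapse that nobody has seen? No list of examples for individual rules answers these questions.

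We answer them for all proper scoring rules, those that give first place more points than last place whenever there are at least two candidates. The entries may be any real numbers, and the vectors for different numbers of candidates may be unrelated. Our main result, Theorem~\ref{t:main}, says that exactly two proper rules have a collapse beyond the known seven. One is veto, and the other differs from veto only by using plurality on three candidates. Each has one extra collapse. The theorem also shows that a proper rule that differs from veto for infinitely many numbers of candidates has exactly 7 collapsing pairs, 38 strict containments, and 277 incomparable pairs. So among proper rules that are pure, meaning that each vector arises from the previous one by inserting an entry, there are just two patterns: veto's, and everyone else's.

The rules $k$-approval and $k$-veto are not proper when $k\ge2$, since all candidates tie when there are at most $k$ of them. Theorem~\ref{t:threshold} shows that each has exactly eight collapses. It finds all collapses of the nontrivial pure rules that are not proper and use at most two point values per vector. For the remaining nontrivial pure rules it leaves at most two pairs undecided.

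Our constructions work for many rules at once. For partitions of candidates, a theorem of Saari~\cite{Saa89,Saa90} lets one small weighted tournament serve for every proper rule. Partitions of voters are harder, since one must rule out all partitions while knowing almost nothing about the scoring vectors. Our main device there is to hide a three-candidate election in a nearly flat stretch of a long scoring vector (Lemma~\ref{l:window}). The hidden election decides the final round but barely affects the first.

\section{Preliminaries}

An election $(C,V)$ has a finite candidate set $C$ and a finite multiset $V$ of linear orders of $C$. For $S\subseteq C$, $W(S)$ is the winner set when the votes are restricted to $S$, and we say that its members \emph{win $S$}. Candidate $x$ \emph{beats} $y$ if more than half of the votes rank $x$ above $y$. We write $S+x$ and $S-x$ for adding and removing a candidate. For vote collections, $+$ is multiset union and $NV$ is $N$ copies of $V$.

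A \emph{scoring rule} $\alpha$ has, for each $m\ge1$, a real vector $\alpha^m=(\alpha^m_1\ge\dots\ge\alpha^m_m)$. With $m$ candidates, each vote gives $\alpha^m_i$ points to its $i$th candidate, and the candidates with most points win. We identify vectors that differ by a positive affine transformation. The plurality vector is $(1,0,\dots,0)$ and the veto vector is $(1,\dots,1,0)$. We call $\alpha^m$ \emph{non-veto} if it is neither constant nor the veto vector, that is, if $m\ge3$ and $\alpha^m_1>\alpha^m_{m-1}$.

A rule has \emph{threshold} $t$ if $\alpha^m$ is constant exactly when $m<t$. It is \emph{proper} if it has threshold 2. It is \emph{two-valued} if each vector has at most two distinct entries. It is \emph{pure}~\cite{BD} if each $\alpha^{m}$ can be obtained by deleting an entry of $\alpha^{m+1}$. For a pure rule, being nonconstant and being non-veto both pass from $\alpha^m$ to $\alpha^{m+1}$. So every pure rule has a threshold $t$, except for the trivial rule whose vectors are all constant. Also, $\alpha^t$ has $t-1$ equal entries, so it is the plurality or the veto vector. The rule $k$-approval gives a point to the first $k$ positions, and $k$-veto gives a point to all but the last $k$. Both are pure and two-valued, with threshold $k+1$.

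We use the control types of~\cite{CCH}. Each instance names a focus candidate $p$. Constructive control (CC) asks whether some allowed action makes $p$ a winner (NUW) or the unique winner (UW). Destructive control (DC) asks whether some allowed action prevents this. There are eleven kinds of action. Five are adding candidates from a given pool with a limit (AC) or without one (UAC), adding a limited number of votes from a given pool (AV), deleting a limited number of candidates other than $p$ (DC), and deleting a limited number of votes (DV). The other six run a two-stage election.
\begin{itemize}
\item PV splits $V$ into $(V_1,V_2)$. The survivors of $(C,V_1)$ and $(C,V_2)$ form the final.
\item RPC splits $C$ into $(C_1,C_2)$. The survivors of $(C_1,V)$ and $(C_2,V)$ form the final.
\item PC splits $C$ into $(C_1,C_2)$. The survivors of $(C_1,V)$ and all of $C_2$ form the final.
\end{itemize}
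Each comes with one of two tie rules. Under TP all winners of a subelection survive, and under TE only a unique winner does. The final is decided by all of $V$. Parts may be empty, and with no votes all candidates tie. A type is named by its goal, action, and winner model, as in DC-PV-TE-UW.

Given a rule, we view each type as its set of ``yes'' instances. Two types are \emph{compatible} if they have the same input fields, and we compare only compatible types. The compatibility classes are the four AC types, the four UAC types, the four AV types, the eight deletion types, and the 24 partition types, for 322 pairs in all. A pair \emph{collapses} if the sets are equal, and is \emph{incomparable} if neither contains the other.

\begin{proposition}[\cite{HHM,CCH}]\label{p:known}
The following hold for every election system.
\begin{enumerate}
\item For each action $X$, $\T{CC-$X$-UW}\subseteq\T{CC-$X$-NUW}$ and $\T{DC-$X$-NUW}\subseteq\T{DC-$X$-UW}$.
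\item The four destructive \T{PC-TE} and \T{RPC-TE} types all equal the set \DTE\ of instances in which $p$ is not the unique winner of some $S$ with $p\in S\subseteq C$.
\item \T{DC-PC-TP-NUW} and \T{DC-RPC-TP-NUW} both equal the set \DTP\ of instances in which $p$ is not a winner of some $S$ with $p\in S\subseteq C$.
\item \T{DC-PC-TP-UW} and \T{DC-RPC-TP-UW} are contained in \DTE.
\end{enumerate}
\end{proposition}

We call a containment or collapse \emph{universal} if it follows from Proposition~\ref{p:known} by transitivity. Seven pairs collapse universally, and 38 more have a universal containment in one direction.

\section{Results}

We first develop ways to build elections, and then handle the nonpartition types. The last two subsections treat the partition types, for proper rules and then for pure rules with larger thresholds.

\subsection{Building Elections}

For nonempty $A\subseteq C$, let $[A]$ consist of one copy of each order that ranks all of $A$ above all of $C-A$. We write $[x]$ for $[\{x\}]$. Adding copies of $[C]$ changes no score difference in any subset of $C$. If $A\ne C$ and $\alpha^{|C|}$ is nonconstant, then in $[A]$ the members of $A$ share one score and the other candidates share a smaller one.

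A \emph{margin function} is a map $M\colon C\times C\to\mathbb Z$ with $M(x,y)=-M(y,x)$. The \emph{value} of $x$ in $S$ is $b_S(x)=\sum_{y\in S}M(x,y)$. The next lemma is a form of Saari's theorem that whatever Borda can do on the subsets of $C$, every scoring rule can do~\cite{Saa89,Saa90}. We include a proof because we need exact ties even when the entries of $\alpha$ are irrational.

\begin{lemma}\label{l:margin}
For each margin function $M$ there is a vote collection, containing every order of $C$, with the following property. For every $S\subseteq C$ with $\alpha^{|S|}$ nonconstant, the scores in $S$ are a strictly increasing affine function of the values $b_S$.
\end{lemma}

\begin{proof}
For an order $\sigma$, let $\varepsilon_{yz}(\sigma)$ be $1$ if $y$ is above $z$ and $-1$ otherwise. These functions, one for each unordered pair, are linearly independent, since swapping two adjacent candidates changes just one of them. Their Gram matrix is thus invertible. So some rational combination $w$ of them satisfies $\sum_\sigma w(\sigma)\varepsilon_{yz}(\sigma)=M(y,z)$ for all $y\ne z$. After scaling $w$ and $M$ by a positive integer, $w$ is integer-valued. Take $N+w(\sigma)$ copies of each $\sigma$, where $N>\max|w|$.

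Fix $S$, let $j=|S|$, and fix $x\in S$. Put $h_i=j+1-2i$. Over the orders that place $x$ in position $i$ within $S$, the average of $\varepsilon_{yz}$ is
\begin{itemize}
\item $h_i/(j-1)$ if $y=x$ and $z\in S-x$;
\item $h_i/(j+1)$ if $y=x$ and $z\notin S$, since $z$ falls equally often into each of $j+1$ gaps;
\item $-h_i/(j^2-1)$ if $y\in S-x$ and $z\notin S$, by averaging $h_{i'}/(j+1)$ over the positions $i'\neq i$ of $y$;
\item $0$ if $y,z$ are both in $S-x$ or both outside $S$.
\end{itemize}
Hence the sum of $w$ over these orders is $\lambda_xh_i$, with $\lambda_x$ independent of $i$. On these orders $\sum_{y\in S-x}\varepsilon_{xy}=h_i$, so $b_S(x)=\lambda_x\sum_ih_i^2$. The score of $x$ is a constant independent of $x$, plus $\lambda_x\sum_i\alpha^j_ih_i$. Finally, $\sum_i\alpha^j_ih_i=\sum_{i<i'}(\alpha^j_i-\alpha^j_{i'})>0$.
\end{proof}

We describe these elections by listing margins: $x\arc{k}y$ means $M(x,y)=k$, and unlisted pairs have margin 0. The values in $S$ sum to 0. So when $\alpha^{|S|}$ is nonconstant, a candidate with negative value does not win $S$.

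\begin{lemma}\label{l:pad}
Let $\alpha^{|C|}$ be nonconstant and let $V$ be any vote collection. If $N$ is large enough, then for every $x\in C$ and every nonempty $B\subseteq C-x$, some partition of $V+N[C]$ has parts with winner sets $\{x\}$ and $B$.
\end{lemma}

\begin{proof}
Let $V_2=n([B]+[C-x])$, which is contained in $N[C]$ when $N\ge2n$. Its winner set is $B$, and $x$ is strictly last in it, by an amount proportional to $n$. So for large $n$, $x$ uniquely wins the remaining votes.
\end{proof}

To \emph{pad} an election is to add $N[C]$ with $N$ as in Lemma~\ref{l:pad}. Padding leaves every $W(S)$ unchanged and makes control by partition of voters easier. To make such control impossible, we use the following notion. A candidate is \emph{secure} if, in every partition of the votes, it is the unique winner of at least one part. Let $s_v(x)$ be the number of points that vote $v$ gives $x$ when all of $C$ is present.

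\begin{lemma}\label{l:secure}
Let $m=|C|\ge3$ and $c\in C$.
\begin{enumerate}
\item Candidate $c$ is secure in $(C,V)$ if, for all distinct $x,y\in C-c$,
\begin{equation}\label{e:secure}
\sum_{v\in V}\bigl(\max\{s_v(x),s_v(y)\}-s_v(c)\bigr)<0.
\end{equation}
\item Let $\alpha^m$ be non-veto. For each $V$ there is an $N_0$ such that $c$ is secure in $V+N[c]+V'$ whenever $N\ge N_0$ and every vote of $V'$ gives $c$ exactly $\alpha^m_1$ points. If $V$ is empty, $N_0=1$ works.
\item If $\alpha^m$ is the veto vector, no candidate is secure.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $c$ is not secure, there are a partition and rivals $x,y$ such that $x$ scores at least as much as $c$ in $V_1$ and $y$ does so in $V_2$. The sum in~\eqref{e:secure} is then nonnegative. If $x=y$, replacing $y$ by another rival cannot decrease it.

(2) Votes of $[c]$ and $V'$ contribute nonpositive terms to~\eqref{e:secure}. Some vote of $[c]$ ranks $x$ and $y$ in the last two positions and contributes a negative term.

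(3) This argument is from~\cite{CCH}, which follows~\cite{MR}. Take distinct $d,e\ne c$ and let $V_1$ be the votes ranking $e$ last. Then $d$ is a winner of $V_1$ and $e$ is a winner of $V_2$.
\end{proof}

For proper rules, let $Q$ be the election on $\{c,a,b\}$ with margins $c\arc1a$, $c\arc1b$, $a\arc4b$. In $Q$, candidate $c$ beats both $a$ and $b$, yet $a$ is the unique winner. We now enlarge $Q$ so that $c$ becomes secure.

\begin{lemma}\label{l:window}
Let $\alpha$ be proper, with $\alpha^m$ non-veto for infinitely many $m$. There is an election with distinct candidates $c,a,b$ such that
\textup{(i)}~$c$ is secure,
\textup{(ii)}~$c$ beats every other candidate,
\textup{(iii)}~$W(\{c,a,b\})=\{a\}$, and
\textup{(iv)}~some partition of the votes has winner sets $\{c\}$ and $\{a,b\}$.
\end{lemma}

\begin{proof}
Let $K=\{c,a,b\}$. The stated properties of $Q$ are strict inequalities. So there is a rational $\theta\in(0,1)$ such that they survive mixing $Q$, with weight $1-\theta$, with any distribution of votes on $K$, with weight $\theta$. Choose an integer $L$, and then an $m>3$ with $\alpha^m$ non-veto, so that
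\[
\frac1L\le\frac\theta4\qquad\text{and}\qquad\frac{6L}{m-3}\le\frac\theta4 .
\]
Put $g=\alpha^m_1-\alpha^m_{3L}\ge0$. The first $3L$ positions form $L$ consecutive triples, so some $q\le3L-3$ has $\alpha^m_{q+1}-\alpha^m_{q+3}\le g/L$.

Let $C=K\cup F$ with $|F|=m-3$, and draw a random vote as follows. With probability $\theta$, draw uniformly from $[c]$. Otherwise put $K$ in positions $q+1,q+2,q+3$, ordered as in a random vote of $Q$, and fill the other positions with a uniformly random ordering of $F$.

Fix distinct $x,y\ne c$ and let $Z=\max\{s_v(x),s_v(y)\}-s_v(c)$. For votes of the first kind, $Z\le0$ always, and $Z<0$ when $x$ and $y$ are the last two. Also $Z\le-g$ unless $x$ or $y$ is in the first $3L$ positions, which has probability at most $6L/(m-1)<1/2$. So the conditional mean of $Z$ is $-\eta$, where $\eta>0$ and $\eta\ge g/2$.

For votes of the second kind, $Z\le g$ always. Also $Z\le g/L$ unless $x$ or $y$ is in the first $q$ positions, which has probability at most $6L/(m-3)$. So the conditional mean is at most $\theta g/2\le\theta\eta$. Altogether,
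\[
\mathbb E Z\le-\theta\eta+(1-\theta)\theta\eta<0 .
\]

The distribution is rational, so some collection $V_0$ has exactly these vote frequencies. It satisfies~\eqref{e:secure}, and in particular $c$ is its unique winner. Each member of $F$ is above $c$ with probability at most $q/(m-3)<1/2$. Together with the choice of $\theta$, this gives (ii) and (iii) for $V_0$. All these inequalities are strict, so they also hold in $NV_0+[\{a,b\}]$ for large $N$. The two summands form the partition required by (iv).
\end{proof}

\subsection{Adding and Deleting}

\begin{proposition}\label{p:nonpartition}
If $\alpha$ has a threshold $t$, then every containment between nonpartition types is universal.
\end{proposition}

\begin{proof}
As in~\cite{CCF}, first take instances that allow no change, by using limit 0 or an empty pool. On $t$ candidates, the collections $[p]$, $[C-p]$, and $[C]$ make $p$ the unique winner, a loser, and a tied winner. The first two make each constructive type incomparable with each destructive one. The third shows that the containments in Proposition~\ref{p:known}(1) are strict. It remains to compare deleting candidates with deleting voters. By Proposition~\ref{p:known}(1), four noncontainments suffice.

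\step{$\T{CC-DC-UW}\not\subseteq\T{CC-DV-NUW}$ and $\T{DC-DC-NUW}\not\subseteq\T{DC-DV-UW}$.}
On $t+1$ candidates take $p\arc1a\arc3b$. Then $W(C)=\{a\}$ and $W(C-b)=\{p\}$. Replicate the votes until deleting one cannot change $W(C)$. Use limit 1, with focus $p$ for the first claim and focus $a$ for the second.

\step{$\T{DC-DV-NUW}\not\subseteq\T{DC-DC-UW}$.}
On $t+2$ candidates let $V=[\{p,d\}]+[C]+\{v\}$, where $v$ ranks $p$ first and $d$ last. Use limit 2. Candidate $p$ uniquely wins each set of size at least $t$ that contains it. Deleting both copies of $v$ puts $d$ ahead of $p$.

\step{$\T{CC-DV-UW}\not\subseteq\T{CC-DC-NUW}$.}
Let $h=t+1\ge3$ and $C=\{p,d,e_1,e_2\}\cup F$ with $|F|=3h+2$. Take $p\arc he_i$, $d\arc he_i$, and $e_i\arc1f$ for $i=1,2$ and $f\in F$. Replicate the votes until adding or deleting one vote cannot erase or reverse a nonzero score difference in any subset. Then add a vote $v$ with $d$ first and $p$ last, and use limit 2.

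In $C$, both $p$ and $d$ have value $2h$, and all other values are at most $h+2<2h$. So deleting two copies of $v$ makes $p$ the unique winner. Now delete at most two candidates instead. If $d$ remains, $v$ puts $d$ ahead of $p$. If $d$ is deleted, $p$ has value at most $2h$, while a remaining $e_i$ has value at least $2h+1$.
\end{proof}

\subsection{Proper Scoring Rules}

Throughout this subsection $\alpha$ is proper, so two-candidate elections are decided by majority. Two elections from~\cite{CCH} therefore remain available. With the single vote $p>a$, every partition action leaves $p$ the unique winner. So each constructive partition type is incomparable with each destructive one. With the two votes $p>a$ and $a>p$, each of the six partition actions can make $p$ a winner, none can make $p$ the unique winner, and PV-TP cannot make $p$ lose. So each constructive UW partition type is strictly contained in its NUW version, and $\T{DC-PV-TP-NUW}\subsetneq\T{DC-PV-TP-UW}$.

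\begin{proposition}\label{p:constructive}
For every proper rule and all distinct partition actions $X$ and $Y$, $\T{CC-$X$-UW}\not\subseteq\T{CC-$Y$-NUW}$.
\end{proposition}

\begin{proof}
Each election below lets $X$ make $p$ the unique winner, while $Y$ cannot make $p$ a winner. The eight cases cover all 30 ordered pairs.

\step{1. $X$ partitions candidates and $Y$ partitions voters.}
In each vote of $Q$, replace $c$ by the adjacent pair $d>p$. The partition $(\{d,a,b\},\{p\})$ gives the final $\{a,p\}$, which $p$ wins uniquely. No vote gives $p$ more than $d$. So $p$ never survives under PV-TE, and under PV-TP it survives only together with $d$. In any set containing both, the pair occupies each two consecutive positions in some vote, so $d$ is strictly ahead.

\step{2. $X$ partitions voters and $Y$ partitions candidates.}
Take $d\arc1p$, $d\arc1a$, $p\arc1a$, and pad. Parts with winner sets $\{p\}$ and $\{a\}$ make $p$ the unique winner. But $d$ uniquely wins every set containing it, and so wins uniquely under every partition of candidates.

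\step{3. $X$ uses TE and $Y$ uses TP.}
Take $a\arc1p$, $b\arc1p$, and pad. The candidate partition $(\{a,b\},\{p\})$, or a voter partition with these winner sets, leaves $p$ alone in the TE final. The only set that $p$ wins is $\{p\}$. Under TP that final would require $p$ to win $C$ or to win both voter parts uniquely, and the latter implies the former.

\step{4. $X$ is PV-TP and $Y$ is PV-TE.}
If infinitely many vectors are non-veto, use Lemma~\ref{l:window} with $p=a$. Under TP the final $\{c,a,b\}$ is available. Under TE, $c$ always reaches the final and wins it uniquely. Otherwise, take $m\ge3$ with $\alpha^m$ the veto vector, and use two copies of each order that begins $p>z$. Splitting the copies gives the TP final $\{p,z\}$, which $p$ wins uniquely. Since $z$ is never last, $p$ is never the unique winner of a part.

\step{5. $X$ is a PC action and $Y$ is an RPC action.}
Take $b\arc1c$, $b\arc1p$, $c\arc1p$, $p\arc3a$. Under PC, $C_1=\{b,c\}$ gives the final $\{p,a,b\}$, with values $2,-3,1$. The sets that $p$ wins are $\{p\}$, $\{p,a\}$, $\{p,a,b\}$, and $\{p,a,c\}$, each uniquely. Their complements are won uniquely by $b$, $b$, $c$, and $b$. So under RPC, $p$ loses any final it reaches.

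\step{6. $X$ is an RPC action and $Y$ is a PC action.}
Take $p\arc1a$, $p\arc1b$, $b\arc1c$, $c\arc2p$, $c\arc4a$, $a\arc4b$. Under RPC, $(\{p,a\},\{b,c\})$ gives the final $\{p,b\}$. The only sets that $p$ wins are $\{p\}$, $\{p,a\}$, and $\{p,b\}$. So success under PC requires that $c\in C_1$, that $p\notin C_1$, and that $c$ be eliminated. Since $c$ uniquely wins $\{c\}$, $\{a,c\}$, and $\{a,b,c\}$, this forces $C_1=\{b,c\}$. The final is then $\{p,a,b\}$, which $p$ loses.

\step{7. $X$ is PC-TP and $Y$ is PC-TE.}
Take
\[
p\arc2a\arc2x,\quad p\arc2b\arc2x,\quad x\arc2c\arc1p,\quad x\arc5y\arc5p,\quad x\arc5p .
\]
Consider $\{x,y\}\cup R$ with $R\subseteq\{a,b,c\}$. Here $a$ and $b$, if present, have value 2, and $c$ and $y$ have negative value. The value of $x$ is 1 if $R=\{a,b\}$ and at least 3 otherwise. So under TP, $C_1=\{a,b,x,y\}$ gives the final $\{p,a,b,c\}$, with values $3,-2,-2,1$.

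Candidate $p$ has negative value in any set containing $x$ or $y$. So success under TE requires that $x,y\in C_1$, that $p\notin C_1$, and that $x$ be eliminated. This forces the same $C_1$. The final is then $\{p,c\}$, which $p$ loses.

\step{8. $X$ is RPC-TP and $Y$ is RPC-TE.}
Take $p\arc1b\arc1c$, $c\arc3p$, $c\arc3a$. Under TP, $(\{p,a\},\{b,c\})$ gives the final $\{p,a,b\}$, with values $1,0,-1$. The sets that $p$ wins uniquely are $\{p\}$, $\{p,b\}$, and $\{p,a,b\}$. Each complement is won uniquely by $c$, who beats $p$.
\end{proof}

The destructive partition types fall into three families: the eight candidate types, the two PV-TP types, and the two PV-TE types. Each family has a least and a greatest member under universal containment. To exclude all containments from one family into another, it is enough to show that the least member of the first is not contained in the greatest member of the second. One of these comparisons depends on the shape of the vectors, so we treat it first.

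\begin{lemma}\label{l:tp}
For every proper rule, $\DTP\not\subseteq\T{DC-PV-TP-UW}$.
\end{lemma}

\begin{proof}
We need an election in which $p$ loses some set $S\ni p$, yet reaches and uniquely wins every PV-TP final. If a part is empty, the final is $C$. Let $r(m)$ be the number of entries of $\alpha^m$ equal to $\alpha^m_1$. A set written inside a vote is listed in a fixed order.

\step{Case 1: $m-r(m)$ is bounded.}
Choose $k\ge3$ with $r(j)\ge2$ for all $j\ge k$, and then $m$ with $r(m)\ge k$. Note that $m\ge4$. Fix an order of $m$ candidates that begins $a>p$, and let $K$ be its first $k$ candidates. For each $x\ne p$ cast one vote $v_x$, obtained from that order by moving $x$ to the end. Then $a$ beats $p$, by $m-2$ to 1, so we may take $S=\{p,a\}$.

Candidate $p$ gets full points from every vote, and each $x\in K-p$ gets full points from every vote except $v_x$. So each member of $K$ wins some part, and every final contains $K$. In such a final the first two positions earn full points, so $p$ again gets full points from every vote. Each other finalist $x$ is last in $v_x$. Thus $p$ wins uniquely.

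\step{Case 2: $m-r(m)$ is unbounded, and $r(k)\ge2$ for some $k$.}
Here $k\ge3$. Choose $m$ with $m-r\ge k-1$, where $r=r(m)$. Let $C=\{p,a\}\cup B\cup F$ with $|B|=k-2$ and $|F|=m-k\ge r-1$. Cast $N$ copies of every order that has $p$ first and $B$ in the last $k-2$ positions. Add one special vote that ranks $a$, then $r-1$ members of $F$, then $B$, then $p$, then the rest.

Within $S=\{p,a\}\cup B$, which has size $k$, candidate $a$ is always first or second, while $p$ is last in the special vote. So $p$ loses $S$.

Candidate $p$ wins the part without the special vote. No member of $B$ wins a nonempty part: it trails $a$ if the part contains the special vote, and trails $p$ otherwise. So each final is $C$ or is disjoint from $B$. If it is disjoint from $B$, each rival is last in some ordinary vote. If it is $C$, each rival is in a position numbered at least $m-k+2>r$ in some ordinary vote. Since $p$ is first in all ordinary votes, $p$ uniquely wins every final when $N$ is large.

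\step{Case 3: $r(m)=1$ for all $m$, and the rule is not plurality.}
Choose $j\ge3$ with $\alpha^j_2>\alpha^j_j$. Let $C=\{p,a\}\cup B\cup F$ with $|B|=|F|=j-2$, and let $m=2j-2$. Cast $n+1$ votes $p>F>a>B$ and $n$ votes $a>B>p>F$. In $S=\{p,a\}\cup B$, the lead of $a$ over $p$ is $n(\alpha^j_2-\alpha^j_j)-(\alpha^j_1-\alpha^j_2)$, which is positive for large $n$.

In a nonempty part, a member of $F$ trails $p$ if some vote ranks $p$ first, and trails $a$ otherwise. Symmetrically, no member of $B$ wins a nonempty part. In $(C,V)$, $p$ leads $a$ by $\alpha^m_1-\alpha^m_j>0$. So $p$ uniquely wins $C$ and wins some part of every partition. The final is $\{p\}$, $\{p,a\}$, or $C$, and $p$ wins each uniquely.

\step{Case 4: the rule is plurality.}
Let $C=\{p,a,z_1,z_2,z_3\}$. Cast two votes with $p$ first and, for each $i$, one vote beginning $z_i>a>p$. Then $a$ beats $p$, but $a$ wins no nonempty part. Candidate $p$ wins any part containing one of its two votes. The final is $C$ or omits $a$, and in either case $p$ has at least two points there and each rival has at most one.
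\end{proof}

\begin{proposition}\label{p:destructive}
Let $\alpha$ be proper, and suppose that $\mathcal T\subseteq\mathcal T'$ is a containment between destructive partition types that is not universal. Then $\mathcal T'$ is a \T{PV-TE} type, and only finitely many $\alpha^m$ are non-veto.
\end{proposition}

\begin{proof}
The PV-TP family was handled at the start of this subsection. Within the candidate family it suffices to show that DC-PC-TP-UW and DC-RPC-TP-UW are incomparable, since both lie between \DTP\ and \DTE.

\step{$\T{DC-PC-TP-UW}\not\subseteq\T{DC-RPC-TP-UW}$.}
Take $p\arc1a$, $p\arc1b$, $a\arc3b$. Then $W(C)=\{p,a\}$, so $C_1=\emptyset$ succeeds under PC. Every RPC final is $\{p,a\}$ or $\{p,b\}$, and $p$ wins both uniquely.

\step{$\T{DC-RPC-TP-UW}\not\subseteq\T{DC-PC-TP-UW}$.}
Take $p\arc2b$, $p\arc2c$, $a\arc1b$, $a\arc1c$, $b\arc6c$. Then $p$ uniquely wins each set containing it, except that $W(\{p,a\})=\{p,a\}$ and $W(\{p,b,c\})=\{p,b\}$. Under RPC, $(\{p,b\},\{a,c\})$ gives the final $\{p,a\}$.

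Under PC, the final $\{p,a\}$ would need $b,c\in C_1$ with both eliminated. But $b$ wins $\{b,c\}$, $\{a,b,c\}$, and $\{p,b,c\}$, and $C_1=C$ gives the final $\{p\}$. The final $\{p,b,c\}$ would need $a\in C_1$ to be the only candidate eliminated. But $\{a\}$ and $\{p,a\}$ eliminate nobody, and every other set containing $a$ eliminates $b$ or $c$.

\step{Neither \T{DC-PV-TE-NUW} nor \T{DC-PV-TP-NUW} is contained in \DTE.}
Pad $[p]$ on $\{p,a,b\}$. Then $p$ uniquely wins each set containing it, but parts with winner sets $\{a\}$ and $\{b\}$ eliminate it.

\step{$\T{DC-PV-TE-NUW}\not\subseteq\T{DC-PV-TP-UW}$.}
Cast the votes $p>a>b$, $a>p>b$, $p>b>a$, and $b>p>a$. Separating the first two from the last two leaves $p$ tied in both parts, so TE eliminates $p$. Candidate $p$ uniquely wins each set containing it, so success under TP requires $p$ to trail a rival in each part. As $p$ leads both rivals overall, these rivals differ: say $a$ in $V_1$ and $b$ in $V_2$. Only one vote ranks $a$ above $p$, and its contribution $\alpha^3_1-\alpha^3_2$ is offset by either vote that ranks $p$ first. So $V_1$ contains neither of those votes. By symmetry neither does $V_2$, which is impossible.

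\smallskip
With Lemma~\ref{l:tp}, this shows that $\mathcal T'$ is a PV-TE type. Now suppose that infinitely many $\alpha^m$ are non-veto. The election of Lemma~\ref{l:window}, with focus $c$, is in \DTP\ by (iii) and in DC-PV-TP-NUW by (iii) and (iv). It is not in DC-PV-TE-UW, by (i) and (ii). The only containment left is $\T{DC-PV-TE-UW}\subseteq\T{DC-PV-TE-NUW}$, and the next proposition excludes it.
\end{proof}

Call a proper rule \emph{exceptional} if $\alpha^m$ is the veto vector for all $m\ge4$ and $\alpha^3$ is the veto or the plurality vector. There are exactly two exceptional rules.

\begin{proposition}\label{p:exceptional}
A proper rule satisfies $\T{DC-PV-TE-UW}=\T{DC-PV-TE-NUW}$ if and only if it is exceptional.
\end{proposition}

\begin{proof}
In an instance that is in the UW type but not the NUW type, $p$ is secure and ties some candidate head to head. This cannot happen for an exceptional rule. With two candidates, the partition $(V,\emptyset)$ shows that a secure candidate beats its rival. With the veto vector on at least three candidates, nobody is secure.

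For plurality on $\{p,a,b\}$, let $n_p,n_a,n_b$ count first places. Suppose $n_p\le n_a+n_b$. Put the votes for $a$ and $\min\{n_p,n_a\}$ votes for $p$ in $V_1$, and the rest in $V_2$. Then $p$ is the unique winner of neither part. So a secure $p$ is first in a majority of the votes and beats both rivals.

Conversely, suppose the rule is not exceptional. Then some $\alpha^m$ is non-veto and is not the three-candidate plurality vector. It suffices to find an election in which $p$ is secure, $p$ ties $a$ and beats everyone else, and $a$ uniquely wins some subcollection of the votes. For then $p$ wins every TE final, and the tied final $\{p,a\}$ is available. There are three cases.
\begin{itemize}
\item If $\alpha^m_1>\alpha^m_2>\alpha^m_m$, cast one vote with $p$ first and $a$ last, and one beginning $a>p$. Each single vote is won uniquely by its top candidate. The two together are won uniquely by $p$, so $p$ is secure.
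\item If $\alpha^m$ is the plurality vector, so that $m\ge4$, cast three votes with $p$ first, and three beginning $a>p$, $b>a>p$, and $c>a>p$. In some part $p$ has at least two points, and no rival ever has more than one.
\item If $\alpha^m_1=\alpha^m_2$, cast $[a]+(N+1)[p]$ and $N(m-1)!$ votes beginning $a>p$. For large $N$, $p$ is secure by Lemma~\ref{l:secure}(2), and $a$ uniquely wins $[a]$.
\end{itemize}
In each case exactly half of the votes rank $p$ above $a$, and $p$ beats all others.
\end{proof}

\begin{theorem}\label{t:main}
Let $\alpha$ be a proper scoring rule.
\begin{enumerate}
\item If $\alpha$ is not exceptional, its only collapses are the seven universal ones. If it is exceptional, it has exactly one more, $\T{DC-PV-TE-UW}=\T{DC-PV-TE-NUW}$.
\item Every containment that is not universal has a destructive partition type as its smaller side and a \T{DC-PV-TE} type as its larger side.
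\item If $\alpha^m$ is non-veto for infinitely many $m$, then every containment is universal. So 7 pairs collapse, 38 are strict containments, and 277 are incomparable. This holds in particular for every proper pure rule other than veto.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts 2 and 3 follow from Propositions~\ref{p:nonpartition}, \ref{p:constructive}, and~\ref{p:destructive} and the two-candidate elections at the start of this subsection. A proper pure rule other than veto has a non-veto vector, and so all its later vectors are non-veto.

For part 1, take a collapse $\mathcal T=\mathcal T'$ that is not universal. By part 2, one of the two types, say $\mathcal T'$, is a DC-PV-TE type. Whether or not the containment $\mathcal T'\subseteq\mathcal T$ is universal, it forces $\mathcal T$ to be a DC-PV-TE type too. Now apply Proposition~\ref{p:exceptional}.
\end{proof}

\subsection{$k$-Approval, $k$-Veto, and Other Pure Rules}

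When the threshold is at least 3, every two-candidate final is a tie, and the collapses change. For one pair we need more freedom than Lemma~\ref{l:margin} gives. The following lemma is in the spirit of Saari's result that, for most scoring rules, the outcomes on different subsets are unrelated~\cite{Saa89}.

\begin{lemma}\label{l:free}
Let $\alpha$ be two-valued with threshold $t$. Given a nonempty $W_S\subseteq S$ for each $S\subseteq C$ with $|S|\ge t$, there is a vote collection with $W(S)=W_S$ for all these $S$.
\end{lemma}

\begin{proof}
Normalize the entries to 0 and 1. We may use rational multiplicities of either sign, since at the end we can clear denominators and add copies of $[C]$. Fix $R\subseteq C$ with $|R|\ge t$ and distinct $x,y\in R$. For each $A\subseteq R-\{x,y\}$, take a vote beginning $A>x>y$ with multiplicity $(-1)^{|A|}$, and the same vote with $x$ and $y$ swapped with the opposite multiplicity.

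These votes affect the scores in $S$ only if $x,y\in S$. In that case they move
\[
\sum_{A}(-1)^{|A|}\bigl(\alpha^{|S|}_{|A\cap S|+1}-\alpha^{|S|}_{|A\cap S|+2}\bigr)
\]
points from $y$ to $x$. If some $z\in R$ is not in $S$, the terms with and without $z$ cancel. If $S=R$ and $\alpha^{|R|}$ has $r$ ones, the sum is $\pm\binom{|R|-2}{r-1}\ne0$. So we can move any rational number of points between members of $R$ while affecting only supersets of $R$. Now fix the winners of the sets one at a time, in order of increasing size.
\end{proof}

\begin{theorem}\label{t:threshold}
Let $\alpha$ be a pure scoring rule with threshold $t\ge3$.
\begin{enumerate}
\item $\T{CC-PC-TE-NUW}=\T{CC-RPC-TE-NUW}$.
\item If $\alpha^m$ is the veto vector for all $m\ge t$, then $\T{CC-PV-TE-UW}=\T{CC-PV-TE-NUW}$ and $\T{DC-PV-TE-UW}=\T{DC-PV-TE-NUW}=\DTE$.
\item If $\alpha^m$ is the plurality vector for all $m\ge t$, then $\T{DC-PV-TE-UW}=\T{DC-PV-TP-UW}$.
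\item If $\alpha$ is two-valued, these and the universal collapses are the only ones. Thus there are 18 collapsing pairs in case 2, nine in case 3, and eight otherwise. In particular, $k$-approval and $k$-veto have exactly eight for every $k\ge2$.
\item If $\alpha$ is not two-valued, at most two further pairs can collapse. One is \T{DC-PC-TP-UW} with \T{DC-RPC-TP-UW}. The other is \T{DC-PV-TE-UW} with \T{DC-PV-TP-UW}, and it can collapse only if $\alpha^m_1>\alpha^m_2$ for all $m\ge t$.
\end{enumerate}
\end{theorem}

\begin{proof}
One-candidate instances are in every constructive type and in no destructive type. This separates the two kinds, and we now assume $m=|C|\ge2$.

\step{The collapses.}
The partition $(C-p,\{p\})$ puts $p$ in a TE final with at most two candidates. So both types in part 1 contain every instance. So does \DTE, since $p$ ties in every pair.

In part 2 nobody is secure, by Lemma~\ref{l:secure}(3) or because $m<t$. So both DC-PV-TE types contain every instance. Next suppose that $p$ uniquely wins some subcollection of the votes. Then $m\ge t$ and every rival is last in some vote. Put the votes that rank $p$ last in $V_2$ and the rest in $V_1$. Then $p$ uniquely wins $V_1$ and all rivals tie for first in $V_2$, so $p$ is alone in the TE final. This gives the constructive collapse.

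For part 3, if $p$ is not the unique winner of $C$, then $(V,\emptyset)$ succeeds for both types. Suppose $p$ is the unique winner. If some vote ranks $a\ne p$ first, splitting off that vote gives the tied final $\{p,a\}$ under both tie rules. Otherwise every final is $\{p\}$ or $C$, and both types fail.

\step{Test instances.}
By Proposition~\ref{p:nonpartition}, only partition types remain to be separated. Let $I_1$ have two candidates. Let $I_2$, $I_3$, and $I_4$ have $t$ candidates, with votes $[C-p]$, padded $[C-p]$, and padded $[p]$. Their memberships are as follows.
\begin{center}\small
\begin{tabular}{lccc}
\toprule
Constructive types & $I_1$ & $I_2$ & $I_3$\\
\midrule
PC-TE-NUW, RPC-TE-NUW & yes & yes & yes\\
PV-TP-NUW & yes & no & yes\\
PC-TP-NUW, RPC-TP-NUW & yes & no & no\\
PC-TE-UW, RPC-TE-UW & no & yes & yes\\
PV-TE-UW, PV-TE-NUW & no & no & yes\\
PV-TP-UW, PC-TP-UW, RPC-TP-UW & no & no & no\\
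\midrule
Destructive types & $I_1$ & $I_4$ & \\
\midrule
PV-TP-NUW & no & yes\\
\DTP & no & no\\
PC-TP-UW, RPC-TP-UW & yes & no\\
\DTE, PV-TE-UW, PV-TE-NUW, PV-TP-UW & yes & yes\\
\bottomrule
\end{tabular}
\end{center}
The column for $I_1$ holds because two candidates always tie. With $t$ candidates every proper subset is tied, so the final winner set under PC-TP and RPC-TP is always $W(C)$. Under TE, the partition $(C-p,\{p\})$ leaves $p$ alone. In $I_2$, $p$ wins neither $C$ nor any nonempty collection of votes. In $I_3$, parts with winner sets $\{p\},\{a\}$ succeed for PV-TP-NUW, and parts with winner sets $\{p\},\{a,b\}$ succeed for PV-TE. There PV-TP-UW fails, because it needs the final to be $\{p\}$ or $C$, and either way $p$ would have to win $C$. In $I_4$, parts with winner sets $\{a\},\{b\}$ eliminate $p$.

Types in different rows are thus separated. We now separate types within rows.

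\step{The PV-TE types.}
Outside case 2, some $\alpha^m$ is non-veto. In $[p]+N[d]$ with $N$ large, $d$ is secure and the final $\{p,d\}$ is available. With focus $p$ this separates the two CC-PV-TE types, and with focus $d$ it separates the two DC-PV-TE types. In $[p]$, the candidate $p$ is secure and nobody else uniquely wins a part. This separates both DC-PV-TE types from \DTE.

\step{\T{CC-PV-TP-UW} versus the rest of its row.}
On $t+1$ candidates take $p\arc1a$ and $d\arc2x$ for all $x\ne d$, and pad. The PV-TP final $C-d$ is available, and $p$ wins it uniquely. But $d$ wins every set containing it, so $d$ is a winner under every TP partition of candidates.

\step{PC versus RPC for the constructive UW types.}
Let $C=\{p,x\}\cup X\cup Y$ with $|X|=t-1$ and $|Y|=t$, and fix distinct $y,y'\in Y$. Take
\[
p\arc1u\ \ (u\in X+x),\qquad z\arc{t+1}p\ \ (z\in Y),\qquad x\arc1y\arc1y',\qquad y\arc2u\ \ (u\in X).
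\]
If $Y\subseteq S\subseteq C-p$, then $W(S)=\{y\}$, except that $W(Y+x)=\{x\}$. Also, $p$ has negative value in every set that meets $Y$, so it is never the unique winner of such a set. Under PC with either tie rule, $C_1=Y+x$ gives the final $X+x+p$, which $p$ wins uniquely.

Under RPC, let $P$ be the part containing $p$, and suppose $p$ survives. If $|P|\ge t$, then $P$ misses $Y$, both parts have unique winners, and the final is a two-way tie. If $|P|<t$, then all of $P$ survives. Either $P$ meets $Y$, or the other part contains $Y$, differs from $Y+x$, and is won uniquely by $y$. So the final meets $Y$, and RPC fails under both tie rules.

\step{\T{CC-PC-TP-NUW} versus \T{CC-RPC-TP-NUW}.}
Let $C=\{p,y\}\cup X\cup Z$ with $|X|=t$ and $|Z|=2t$. Put $Y=Z+y$ and $H=2t+2$. For all $u\in X$ and $z\in Z$ take
\[
p\arc1u,\qquad y\arc1z,\qquad z\arc Hu,\qquad z\arc Hp,\qquad y\arc Hp .
\]
Under RPC, $(X+p,Y)$ gives the final $\{p,y\}$, and $p$ is a winner.

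Candidate $p$ loses every set of size at least $t$ that meets $Y$. We claim that every PC final containing $p$ is such a set. If $C_2$ misses $Y$, then $Y\subseteq C_1$, so $p\notin C_1$. Members of $X$ have negative value in $C_1$, so $W(C_1)\subseteq Y$. Thus the final meets $Y$. If $|C_2|<t$, then $C_1$ contains a member of $X$ and more than $t$ members of $Z$, so again $p\notin C_1$. Those members of $Z$ share a value of at least $H-1$, while $y$ has value at most $2t$. So they all survive, and the final has size at least $t$.

\step{\T{DC-PV-TP-UW} versus the rest of its row.}
Suppose $\alpha^t$ is the veto vector. On $t$ candidates cast $t-1$ votes, with each rival of $p$ last in exactly one. Every candidate wins some part of every partition. So the TP final is always $C$, which $p$ wins uniquely. The other three types contain this instance, since nobody is secure.

Suppose instead that $\alpha^t$ is the plurality vector. On $t$ candidates, $[p]$ is in \DTE\ but not in DC-PV-TP-UW. Three votes with top choices $p,p,a$ make $p$ secure and allow the final $\{p,a\}$. So they give an instance of DC-PV-TP-UW that is not in DC-PV-TE-NUW. Now assume in addition that $\alpha^m_1=\alpha^m_2$ for some $m\ge t$. By purity $\alpha^m$ is non-veto, so on $m$ candidates $2[p]$ is not in DC-PV-TE-UW. Splitting off one copy of each order that begins $p>a$ gives the TP final $\{p,a\}$, so this instance is in DC-PV-TP-UW. That pair is therefore left only when $\alpha^m_1>\alpha^m_2$ for all $m\ge t$. For a two-valued rule, this is case 3.

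\step{\T{DC-PC-TP-UW} versus \T{DC-RPC-TP-UW}, for two-valued rules.}
Let $C$ be the disjoint union of $A$ and $B$, where $|A|=|B|=t$, $p\in A$, and $b\in B$. Use Lemma~\ref{l:free} to make $b$ the unique winner of $B$, to make $p$ the unique winner of
\[
C,\qquad A,\qquad B+p,\qquad A+b,\qquad B-b+p,
\]
and to make every other set completely tied. Under RPC, $(A,B)$ gives the tied final $\{p,b\}$. Under PC, taking the five displayed sets as $C_1$ gives the finals $\{p\}$, $B+p$, $A$, $B-b+p$, and $A+b$. Taking $C_1=B$ gives $A+b$, and every other choice gives $C$. Candidate $p$ wins all of these uniquely.

\smallskip
This covers every row. For the counts, part 1 adds one pair to the seven universal ones, and part 3 adds another. Part 2 adds one constructive pair and enlarges a class of four equal types to six, which adds $\binom62-\binom42=9$ pairs.
\end{proof}

\section{Related Work}

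Constructive control is due to Bartholdi, Tovey, and Trick~\cite{BTT}. Destructive control and the two tie rules are due to Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR}. The universal collapses were found in~\cite{HHM}.

The closest paper is that of Carleton et al.~\cite{CCH}, whose framework we use. They classified all 322 pairs for plurality, veto, and approval, with separating examples found partly by computer. Theorem~\ref{t:main} implies their classification into collapses, strict containments, and incomparable pairs for plurality and for the general case, as well as their noncontainments for veto. The collapse and the extra containments for veto are theirs. Approval voting uses different ballots and is outside our scope. The same authors compare the search versions of collapsing types in~\cite{CCH2}.

Chavrimootoo et al.~\cite{CCF} prove that a constructive type never equals a destructive one, and give a condition, met by all proper rules, under which the two are incomparable. They characterize when the UW and NUW versions of a nonpartition type collapse. The first paragraph of the proof of Proposition~\ref{p:nonpartition} and our comparisons of constructive with destructive types repeat their arguments. They also give sufficient conditions for separating deletion types, including the majority criterion, which Borda and veto fail. For the remaining partition pairs they study seven individual systems: $k$-NRV, Llull, Copeland, Schulze, ranked pairs, fallback, and Bucklin. Theorem~\ref{t:main} supplies, within the proper scoring rules, the kind of necessary and sufficient conditions that both papers ask for.

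Classifications across all pure scoring rules are known for the complexity of individual problems, such as possible winner~\cite{BD,BR} and constructive control by adding voters~\cite{HHS}. Those results concern running time rather than equality of sets, but they too exploit the shape of long scoring vectors. Lemmas~\ref{l:margin} and~\ref{l:free} belong to Saari's theory of voting dictionaries~\cite{Saa89,Saa90}; see~\cite{DEMO} for an algebraic treatment of positional rules. We do not claim them as new. They prescribe outcomes on subsets of the candidates, and give no way to restrict outcomes on subsets of the voters. That is the role of Lemmas~\ref{l:window} and~\ref{l:tp}.

\section{Comments on Checking and Reproducibility}

No computer search or machine verification was used. The fixed margin functions for proper rules have at most six candidates, and each claim about them can be checked by summing margins. The elections behind them can be very large, which is harmless because a noncontainment needs only one instance.

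For plurality our counts agree with those of~\cite{CCH}. For veto, that paper proves that the two DC-PV-TE types are equal and strictly contain the other ten destructive partition types. By Theorem~\ref{t:main}(2) there are no other nonuniversal containments. This gives $38-1+20=57$ strict containments and 257 incomparable pairs. The summary table in the May 2024 arXiv version of~\cite{CCH} lists 58 and 256, which appears to count the newly collapsed pair also as a strict containment. Our count agrees with the theorems proved there.

\section{Conclusions and Open Problems}

Table~\ref{t:summary} collects the results. Among proper scoring rules, only veto and one variant of it have an extra collapse. Among proper pure rules, only veto has an extra containment.

\begin{table}[ht]
\centering\small
\caption{The 322 compatible pairs under scoring rules. A dash marks a number not determined here. Plurality and veto were classified in~\cite{CCH}.}\label{t:summary}
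\begin{tabular}{lccc}
\toprule
Rule & Collapses & Strict & Incomparable\\
\midrule
\multicolumn{4}{l}{\emph{Proper rules}}\\
Non-veto infinitely often (e.g., plurality, Borda) & 7 & 38 & 277\\
Veto & 8 & 57 & 257\\
Veto with plurality on three candidates & 8 & -- & --\\
All others & 7 & -- & --\\
\midrule
\multicolumn{4}{l}{\emph{Pure rules with threshold $t\ge3$}}\\
Veto vector for all $m\ge t$ & 18 & -- & --\\
Plurality vector for all $m\ge t$ & 9 & -- & --\\
Other two-valued (e.g., $k$-approval, $k$-veto, $k\ge2$) & 8 & -- & --\\
Not two-valued & 8 to 10 & -- & --\\
\bottomrule
\end{tabular}
\end{table}

Several questions remain. We have not decided the two pairs in Theorem~\ref{t:threshold}(5), nor classified the containments between partition types for thresholds above 2. For proper rules that differ from veto at a finite, nonzero number of sizes, none of which is pure, we have not determined which of the other ten destructive partition types are contained in the DC-PV-TE types. Finally, Carleton et al.\ call a pair strongly incomparable when one election, with two focus candidates, witnesses both noncontainments. It would be interesting to know whether that finer relation is also the same for all proper pure rules other than veto.

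\end{document}
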